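# Quadrature rules for the matrix logarithm with an optimal worst-case rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many abscissas a quadrature rule needs to compute the principal logarithm of a matrix. The interval selection of Tatsuoka, Sogabe, Miyatake and Zhang for the double exponential formula applies to every matrix with no eigenvalue on $(-\infty,0]$, but it controls only the truncation error. Under the same assumption, we control the total error of a different rule. If $\Lambda$ is the integral of the 2-norm of the integrand, there is an $m$-point rule with 2-norm error at most $44\Lambda(1+a)e^{-a}$, where $a=2\pi m/(\Lambda+3)$. In the worst case over matrices of all sizes, the constant $2\pi$ cannot be improved by any rational function of degree $m$. The rule is defined through a conformal map, so we also give an elementary algorithm whose asymptotic evaluation count is larger by a factor of about 4.4. For Hermitian positive definite matrices, we obtain two-sided bounds with a sharp leading constant for the best real rational approximation.

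## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ have no eigenvalue on $(-\infty,0]$. Then $\exp(X)=A$ has exactly one solution with spectrum in $|\operatorname{Im}z|<\pi$, the principal logarithm $\log(A)$ [10, Thm. 1.31]. We keep this assumption throughout and exclude the trivial case $A=I$.

Matrix logarithms are needed, for example, for entropies and log-determinants. For dense matrices the standard method is inverse scaling and squaring [2]. For sparse matrices and parallel computers, it is attractive to discretize the formula [10, Thm. 11.1]
$$
\log(A)=\int_0^1G(t)\,dt,\qquad G(t):=(A-I)[t(A-I)+I]^{-1}. \tag{1}
$$
By an *$m$-point rule* we mean a sum $Q(A)=\sum_{j=1}^m w_jG(t_j)$ with $t_j\in[0,1]$ and $w_j>0$. Each term costs one shifted linear system, so $m$ should be as small as the tolerance allows.

The classical choice is Gauss–Legendre (GL) quadrature [1, 7], for which $m$ grows like a power of the condition number $\kappa$. Tatsuoka, Sogabe, Miyatake and Zhang [19] proposed the double exponential (DE) formula instead. Their main result [19, Prop. 2.2] selects a finite interval on which the relative truncation error is at most $\epsilon$. It does not bound the discretization error, and so it does not determine $m$. The convergence rate for positive definite matrices was studied in [20]. Recently, Okayama and Setogawa [14, Thm. 3.4] proved a computable total error bound of order $\exp(-cm/\log m)$. It covers Hermitian positive definite (HPD) matrices and extends to diagonalizable matrices with positive eigenvalues.

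Geometric convergence, with $m=O(\log\kappa\,\log(1/\epsilon))$, is known for special classes. Hale, Higham and Trefethen [9] obtained it by conformal mapping for spectra on or near the positive axis. For HPD matrices, Beckermann, Bisch and Luce [4] gave an explicit bound with the optimal rate of Gonchar [8]. They also treat nonsymmetric matrices through the field of values, which must then avoid $(-\infty,0]$. This excludes even a plane rotation by an obtuse angle.

In this paper we assume nothing beyond the existence of $\log(A)$, and we measure the difficulty of the problem by
$$
\Lambda(A):=\int_0^1\|G(t)\|_2\,dt .
$$
Our main result, Proposition 2.2, replaces the truncation error in [19, Prop. 2.2] by the total error and gives the number of abscissas explicitly. Proposition 2.4 is a matching lower bound. Let $m^*(\Lambda,\epsilon)$ be the least $m$ such that every matrix with $\Lambda(A)\le\Lambda$, of any size, has an $m$-point rule with relative 2-norm error at most $\epsilon$. The two propositions give
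$$
m^*(\Lambda,\epsilon)=(1+o(1))\,\frac{\Lambda}{2\pi}\log\frac1\epsilon
\qquad\text{as }\Lambda\to\infty\text{ with }\log\Lambda=o(\log(1/\epsilon)). \tag{2}
$$
We also give a rule that depends only on norm and angle bounds (Proposition 2.3), an elementary algorithm for any consistent norm (Proposition 2.5), and a sharp bound for HPD matrices (Proposition 3.1).

Our rules are not DE formulas. All results assume exact arithmetic, and (2) does not count the work of finding the abscissas and weights.

Section 2 contains the error analysis and the algorithm for general matrices. Section 3 treats HPD matrices, and Section 4 concludes.

**Notation:** $\|\cdot\|$ is any consistent matrix norm, and $\|\cdot\|_2$ is the 2-norm. The degree of a rational function is the larger of the degrees of its numerator and denominator. A doubly connected domain has *modulus* $L$ if it is conformally equivalent to $\{e^{-L}<|z|<1\}$. By Dirichlet's principle,
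$$
\frac{2\pi}{L}\le\iint|\nabla u|^2 \tag{3}
$$
for every locally Lipschitz $u$ with boundary values 0 on one boundary component and 1 on the other. Equality holds if $u$ is harmonic.

## 2 Quadrature rules for $\log(A)$ with a guaranteed total error

In Subsection 2.1, we bound the quadrature error in terms of the modulus of a plane domain. In Subsection 2.2, we estimate this modulus and obtain the number of abscissas. Subsection 2.3 proves the lower bound, and Subsection 2.4 presents the algorithm.

### 2.1 Estimation of the quadrature error

We first bound $G$ off the real axis. For a unit vector $v\in\mathbb C^n$, define $\lambda_v$ by
$$
\operatorname{Re}\lambda_v=\operatorname{Re}(v^*Av),\qquad|\lambda_v|=\|Av\|_2,\qquad\operatorname{Im}\lambda_v\ge0 .
$$
The set $\Sigma(A)$ of all $\lambda_v$ and $\overline{\lambda_v}$ is the scaled relative graph of Ryu, Hannah and Yin [17]; see also [16]. Put
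$$
\mathcal P(A):=\{1/(1-\lambda):\lambda\in\Sigma(A),\ \lambda\ne1\}.
$$

**Lemma 2.1.**

(i) If $t\in[0,1]$ and $p\in\mathcal P(A)$, then $|t-p|\ge1/\|G(t)\|_2$.

(ii) If $\tau\in\mathbb C$ has positive distance from $\mathcal P(A)$, then $G(\tau)$ exists and $\|G(\tau)\|_2\le1/\operatorname{dist}(\tau,\mathcal P(A))$.

**Proof.** Put $C=A-I$. For real $\alpha,\beta$ we have $\|\alpha v+\beta Av\|_2=|\alpha+\beta\lambda_v|$. In particular, $\|Cv\|_2=|\lambda_v-1|$. Suppose that $Cv\neq0$, and let $p=1/(1-\lambda_v)$. Then
$$
\|(I+tC)v\|_2=|t-p|\,\|Cv\|_2\qquad(t\in\mathbb R). \tag{4}
$$
Since $Cv=G(t)(I+tC)v$, this gives (i).

Write $v=-qCv+z$ with $q\in\mathbb C$ and $z\perp Cv$. Then
$$
\|(I+\tau C)v\|_2^2=|\tau-q|^2\|Cv\|_2^2+\|z\|_2^2 .
$$
Comparison with (4) shows that $\operatorname{Re}q=\operatorname{Re}p$ and $(\operatorname{Im}q)^2+\|z\|_2^2/\|Cv\|_2^2=(\operatorname{Im}p)^2$. For $\tau=x+iy$ it follows that
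$$
\frac{\|(I+\tau C)v\|_2^2}{\|Cv\|_2^2}
=(x-\operatorname{Re}p)^2+y^2-2y\operatorname{Im}q+(\operatorname{Im}p)^2
\ge\min\{|\tau-p|,|\tau-\bar p|\}^2 .
$$
Thus $\|(I+\tau C)v\|_2\ge\operatorname{dist}(\tau,\mathcal P(A))\|Cv\|_2$, which also holds when $Cv=0$. A null vector of $I+\tau C$ would therefore satisfy $Cv=0$, and hence $v=0$. So $I+\tau C$ is nonsingular, and (ii) follows. $\square$

Call a domain $\Omega\subsetneq\mathbb C$ *admissible* if it is simply connected, symmetric about $\mathbb R$, and contains $[0,1]$. Let $L(\Omega)$ be the modulus of $\Omega\setminus[0,1]$. By symmetry, $\Omega$ has a conformal map onto the unit disc $\mathbb D$ that is real and increasing on $[0,1]$.

We use Zolotarev's bound in the following form; see [5, Cor. 3.2 and Thm. 3.3] and the proof of [4, Cor. 2.4]. If $J\subset(-1,1)$ is a compact interval and $\mathbb D\setminus J$ has modulus $L$, then there are $\xi_1,\dots,\xi_m\in J$ such that
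$$
b(x):=\prod_{j=1}^m\frac{x-\xi_j}{1-\xi_jx}\quad\text{satisfies}\quad\max_J|b|\le2e^{-mL}. \tag{5}
$$
The next lemma combines (5) with the classical construction of optimal rules for bounded analytic functions [6, 13, 15]. We include a proof for completeness.

**Lemma 2.2.** Let $\Omega$ be admissible, let $\mu$ be a measure on $[0,1]$ with a positive continuous density, and let $m\ge1$. There are $t_j\in[0,1]$ and $\omega_j>0$ such that every bounded holomorphic matrix-valued function $f$ on $\Omega$ satisfies
$$
\Bigl\|\int f\,d\mu-\sum_{j=1}^m\omega_jf(t_j)\Bigr\|_2\le4e^{-2mL(\Omega)}\,\mu([0,1])\,\sup_\Omega\|f\|_2 .
$$

**Proof.** After a conformal map, we may replace $\Omega$ by $\mathbb D$ and $[0,1]$ by an interval $J$. Choose $\xi\in J^m$ to minimize $\int b^2d\mu$. Moving a zero from outside $J$ to the nearest endpoint does not increase $|b|$ on $J$. Hence $\xi$ is also a minimizer over $(-1,1)^m$, and differentiation with respect to $\xi_j$ gives
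$$
\int b(x)^2k(\xi_j,x)\,d\mu(x)=0,\qquad k(p,x):=\frac{1-x^2}{(p-x)(1-px)} . \tag{6}
$$

The $\xi_j$ are distinct. Otherwise, after a real automorphism of $\mathbb D$, two of them equal 0. Replacing these by $\pm s$ changes the factor $x^2$ of $b$ into $x^2-s^2(1-x^4)+O(s^4)$. The integral then changes by $-2s^2\int b^2x^{-2}(1-x^4)\,d\mu+O(s^4)$, which is negative for small $s\ne0$.

For $x\in J$ different from all $\xi_j$, and $s<1$ close to 1, the residue theorem gives
$$
\begin{aligned}
R(x)&:=\frac1{2\pi i}\oint_{|p|=s}\frac{f(p)k(p,x)}{b(p)^2}\,dp\\
&=\frac{f(x)}{b(x)^2}+\sum_{j=1}^m\Bigl[\frac{\partial_pk(\xi_j,x)}{b'(\xi_j)^2}f(\xi_j)+k(\xi_j,x)M_j\Bigr],
\end{aligned}
$$
where the matrices $M_j$ do not depend on $x$. On $|p|=1$ we have $|b|=1$, and $|k(p,x)|$ is the Poisson kernel. Letting $s\to1$ yields $\|R(x)\|_2\le\sup\|f\|_2$.

Now multiply by $b(x)^2$ and integrate. By (6), the terms containing $M_j$ disappear. The quadrature error is therefore at most $\sup\|f\|_2\int b^2d\mu$ for the weights
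$$
\omega_j=-\int\frac{b(x)^2\,\partial_pk(\xi_j,x)}{b'(\xi_j)^2}\,d\mu
=\int\frac{b(x)^2(1-x^2)(1-2\xi_jx+x^2)}{b'(\xi_j)^2(\xi_j-x)^2(1-\xi_jx)^2}\,d\mu>0 .
$$
Minimality and (5) give $\int b^2d\mu\le4e^{-2mL(\Omega)}\mu(J)$. $\square$

For admissible $\Omega$, let $\zeta$ be a conformal map onto the strip $|\operatorname{Im}\zeta|<\pi/2$ that is real and increasing on $[0,1]$. Put $\ell(\Omega):=\zeta(1)-\zeta(0)$. The theorems of Koebe and Schwarz bound the hyperbolic density of $\Omega$:
$$
\frac1{2\operatorname{dist}(\tau,\partial\Omega)}\le\frac{|\zeta'(\tau)|}{\cos\operatorname{Im}\zeta(\tau)}\le\frac2{\operatorname{dist}(\tau,\partial\Omega)} . \tag{7}
$$

**Proposition 2.1.** Let $\Omega$ be admissible, $m\ge1$, and $0<a\le2mL(\Omega)$. There is an $m$-point rule $Q$ such that every $A$ with $\mathcal P(A)\cap\Omega=\emptyset$ satisfies
$$
\|\log(A)-Q(A)\|_2\le8e\,\ell(\Omega)(1+a)e^{-a}.
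$$
Moreover, $\ell(\Omega)\le\pi^2/(2L(\Omega))$.

**Proof.** Lemma 2.1(ii) and (7) show that $f:=G/\zeta'$ is holomorphic in $\Omega$, with $\|f\|_2\le2/\cos\operatorname{Im}\zeta$.

Let $U$ be harmonic in $\Omega\setminus[0,1]$, equal to 1 on $[0,1]$ and to 0 on $\partial\Omega$. The function $1-2|\operatorname{Im}\zeta|/\pi$ is positive and superharmonic in $\Omega$, and it equals 1 on $[0,1]$. Hence
$$
U\le1-2|\operatorname{Im}\zeta|/\pi\le\cos\operatorname{Im}\zeta .
$$
Put $\nu=1/(1+a)$. The domain $\Omega_\nu=\{U>\nu\}$ is admissible, $L(\Omega_\nu)=(1-\nu)L(\Omega)$, and $\|f\|_2\le2/\nu$ on $\Omega_\nu$. Apply Lemma 2.2 to $\Omega_\nu$ with $d\mu=\zeta'(t)\,dt$, and set $w_j=\omega_j/\zeta'(t_j)$. The error is at most
$$
4e^{-(1-\nu)a}\,\ell(\Omega)\,\frac2\nu\le8e\,\ell(\Omega)(1+a)e^{-a}.
$$

For the last claim, work in the $\zeta$-plane. Each point of $[\zeta(0),\zeta(1)]$ is the end of two vertical segments of length $\pi/2$ along which $U$ goes from 1 to 0. The Cauchy–Schwarz inequality gives $2\pi/L(\Omega)=\iint|\nabla U|^2\ge4\ell(\Omega)/\pi$. $\square$

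### 2.2 Setting the number of abscissas

By Lemma 2.1(i), the set $\mathcal P(A)$ avoids a union of discs centred on $[0,1]$. The following lemma estimates the corresponding modulus. The coefficient of $\Lambda$ in it is exactly 1, however the radii vary, and this produces the sharp exponent. The decomposition used in the proof is related to the stratification by maximal discs of Thurston and of Kulkarni and Pinkall [12].

**Lemma 2.3.** Let $g$ be positive and continuous on $[0,1]$, and let $\Lambda=\int_0^1g\,dt$. Then
$$
\Omega_g:=\bigcup_{t\in[0,1]}\{\tau:|\tau-t|<1/g(t)\}
$$
is admissible, and $L(\Omega_g)\ge\pi/(\Lambda+3)$.

**Proof.** The domain is bounded and symmetric, and it contracts vertically onto a real interval. Hence it is admissible. We construct a test function for (3).

*Step 1: modification near the endpoints.* The function $d(t)=\operatorname{dist}(t,\partial\Omega_g)$ is 1-Lipschitz, and $d\ge1/g$. Moreover,
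$$
d(t)^2-t^2=\inf_{p\notin\Omega_g}(|p|^2-2t\operatorname{Re}p)
$$
is concave on $[0,1]$. Put
$$
d_1(t)=\min\Bigl\{d(t),\ \sqrt{t^2+d(0)^2},\ \sqrt{(1-t)^2+d(1)^2}\Bigr\}.
$$
We have $d(t)\le t+d(0)$ and $d(t)\le1-t+d(1)$. For every $c>0$,
$$
\int_0^\infty\Bigl(\frac1{\sqrt{t^2+c^2}}-\frac1{t+c}\Bigr)dt=\log2,
$$
and the integrand is nonnegative. Therefore $\int_0^1dt/d_1\le\Lambda+2\log2$.

The function $\varphi=d_1^2-t^2$ is concave, and the definition of $d_1$ gives
$$
d_1(t)^2\le t^2+d_1(0)^2,\qquad d_1(t)^2\le(1-t)^2+d_1(1)^2 . \tag{8}
$$
Equivalently, $\varphi(t)\le\varphi(0)$ and $\varphi(t)\le\varphi(1)+2(1-t)$. Thus all chords of $\varphi$ have slopes in $[-2,0]$.

*Step 2: a convex polygon.* Let $s_k=k/N$ for $0\le k\le N$. Define $d_2$ so that $d_2^2-t^2$ is the piecewise linear interpolant of $\varphi$ at these points. For large $N$ we have $0<d_2\le d_1$ and
$$
\Lambda_2:=\int_0^1\frac{dt}{d_2}\le\Lambda+1.4 .
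$$
On $[s_{k-1},s_k]$ we can write $d_2(t)^2=(t-x_k)^2+\eta_k$, where $0\le x_1\le\dots\le x_N\le1$. By concavity, $d_2^2$ is the minimum of these $N$ quadratics on $[0,1]$. Hence $\eta_k\ge d_2(x_k)^2>0$. Define
$$
p_0=id_2(0),\qquad p_k=x_k+i\sqrt{\eta_k}\quad(1\le k\le N),\qquad p_{N+1}=1+id_2(1).
$$

For $0\le k\le N$, let $C_k$ be the circle with centre $s_k$ and radius $d_2(s_k)$. It passes through $p_k$ and $p_{k+1}$, and its interior lies in $\Omega_g$. By the minimum property and (8), no $p_j$ lies inside it. Give the upper half-plane the hyperbolic metric $|d\tau|/\operatorname{Im}\tau$. The arcs $\gamma_k\subset C_k$ from $p_k$ to $p_{k+1}$, together with the vertical rays above $p_0$ and $p_{N+1}$, then bound a closed convex polygon $K$. Some arcs may reduce to points.

On a circle with real centre $s$, the signed hyperbolic arclength from the top to $p$ is $\operatorname{asinh}((\operatorname{Re}p-s)/\operatorname{Im}p)$. This vanishes for $p_0\in C_0$ and for $p_{N+1}\in C_N$. Grouping the remaining terms by vertex, we find that the total length of the arcs is
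$$
\sum_{k=1}^N\Bigl(\operatorname{asinh}\frac{x_k-s_{k-1}}{\sqrt{\eta_k}}-\operatorname{asinh}\frac{x_k-s_k}{\sqrt{\eta_k}}\Bigr)
=\sum_{k=1}^N\int_{s_{k-1}}^{s_k}\frac{dt}{|t-p_k|}=\Lambda_2 . \tag{9}
$$
At $p_k$, the inner normals of $C_{k-1}$ and $C_k$ point towards $s_{k-1}$ and $s_k$. The angles $\beta_k$ between these normals therefore satisfy
$$
\sum_{k=1}^N\beta_k=\sum_{k=1}^N\int_{s_{k-1}}^{s_k}\frac{\operatorname{Im}p_k}{|t-p_k|^2}\,dt\le\Lambda_2 . \tag{10}
$$

*Step 3: the test function.* Let $R\subset\Omega_g$ be the region between $[0,1]$ and the arcs. On $R$, put $u=e^{-\delta}$, where $\delta$ is the hyperbolic distance to $K$.

Since $K$ is convex, its exterior is swept out by disjoint geodesic rays normal to $K$. The two vertical sides of $R$ are such rays. Hence $R$ consists of the one-sided collars over the arcs $\gamma_k$ and the sectors of angle $\beta_k$ at $p_1,\dots,p_N$. The hyperbolic area element is $\cosh\delta\,d\delta\,ds$ on a collar, where $s$ is arclength on the arc. It is $\sinh\delta\,d\delta\,d\theta$ on a sector. The Dirichlet integral is conformally invariant, so (9) and (10) give
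$$
\iint_R|\nabla u|^2\le\Lambda_2\int_0^\infty e^{-2\delta}(\cosh\delta+\sinh\delta)\,d\delta=\Lambda_2 .
$$

On the left side of $R$ we have $u=|\tau|/d_2(0)$. Extend $u$ by this formula to the adjacent quarter disc of radius $d_2(0)$. At the right side, use $|\tau-1|/d_2(1)$ in the same way. Each quarter disc lies in $\Omega_g$ and contributes $\pi/4$ to the Dirichlet integral. Set $u=1$ on the rest of the upper half-plane, and reflect in $\mathbb R$.

On $R$ we have $u\le\operatorname{Im}\tau/\min_k\operatorname{Im}p_k$ and $|\nabla u|\le u/\operatorname{Im}\tau$. Thus $u$ is Lipschitz and vanishes on $[0,1]$. It equals 1 outside $\Omega_g$. By (3),
$$
2\pi/L(\Omega_g)\le2(\Lambda_2+\pi/2)\le2(\Lambda+3).\qquad\square
$$

For relative errors we need a positive lower bound on $\|\log(A)\|$.

**Lemma 2.4.** Let $\Lambda=\int_0^1\|G(t)\|\,dt$ and $\theta=\log(1+\|A-I\|)$. Then
$$
\|\log(A)\|\ge\theta\ge\frac{0.4\,\Lambda}{\Lambda+1}.
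$$

**Proof.** Put $c=\|A-I\|$. The exponential series gives $c\le e^{\|\log(A)\|}-1$, which is the first inequality. If $c\ge1/2$, then $\theta>0.4$. If $c<1/2$, then $\theta\ge0.8c$ by concavity, and the Neumann series gives $\Lambda\le2c$. $\square$

We can now prove the main result.

**Proposition 2.2.**

(i) Let $g$ be positive and continuous on $[0,1]$, let $\Lambda=\int_0^1g\,dt$, and let $m\ge1$. There is an $m$-point rule $Q$, depending only on $g$ and $m$, such that
$$
\|\log(A)-Q(A)\|_2\le44\Lambda(1+a)e^{-a},\qquad a=\frac{2\pi m}{\Lambda+3}, \tag{11}
$$
for every $A$ with $\|G(t)\|_2\le g(t)$ on $[0,1]$.

(ii) Let $A\ne I$ have no eigenvalue on $(-\infty,0]$, and take $g=\|G\|_2$, so that $\Lambda=\Lambda(A)$. Let $0<\epsilon<1$. If
$$
m\ge\frac{\Lambda+3}{2\pi}\bigl(y+\log(2y)\bigr),\qquad y=\log\frac{110(\Lambda+1)}{\epsilon}, \tag{12}
$$
then
$$
\frac{\|\log(A)-Q(A)\|_2}{\|\log(A)\|_2}\le\epsilon .
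$$

**Proof.** By Lemma 2.1(i), $\mathcal P(A)\cap\Omega_g=\emptyset$. Lemma 2.3 gives $a\le2mL(\Omega_g)$. By (7), $\zeta'\le2g$ on $[0,1]$, so $\ell(\Omega_g)\le2\Lambda$. Since $16e<44$, Proposition 2.1 proves (i).

In (ii) we have $y>4$, and hence $1+y+\log(2y)\le2y$. The function $(1+a)e^{-a}$ is decreasing, so (12) gives $(1+a)e^{-a}\le e^{-y}$. The error is therefore at most $0.4\,\epsilon\Lambda/(\Lambda+1)$, and Lemma 2.4 completes the proof. $\square$

The interval in [19] is computed from $\|A-I\|_2$ and $\|A^{-1}\|_2$. Upper bounds on these norms cannot determine a rule with small total error. Indeed, all plane rotations satisfy $\|A-I\|_2\le2$ and $\|A^{-1}\|_2=1$, while no rational function can follow the jump of $\log z$ at $z=-1$. One further number is enough, namely the operator angle
$$
\vartheta(A):=\max_{\|v\|_2=1}\arccos\frac{\operatorname{Re}(v^*Av)}{\|Av\|_2}.
$$
It is less than $\pi$, because a maximizing vector would otherwise be an eigenvector for a negative eigenvalue.

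**Proposition 2.3.** Let $0<\alpha\le1\le\beta$, $0\le\vartheta<\pi$ and $m\ge1$, and put
$$
M=\frac{\log(\beta/\alpha)+2\pi}{\pi-\vartheta},\qquad a=\frac{2\pi m}{M}.
$$
There is an $m$-point rule $Q$ such that
$$
\|\log(A)-Q(A)\|_2\le35M(1+a)e^{-a}
$$
for every $A$ with $\|A\|_2\le\beta$, $\|A^{-1}\|_2\le1/\alpha$ and $\vartheta(A)\le\vartheta$.

**Proof.** The set $S=\{re^{i\phi}:\alpha\le r\le\beta,\ |\phi|\le\vartheta\}$ contains $\Sigma(A)$ and the point 1. We may assume $S\ne\{1\}$, since otherwise $A=I$. Let $\Omega$ be the image of $\overline{\mathbb C}\setminus S$ under $\lambda\mapsto1/(1-\lambda)$. This map sends $[-\infty,0]$ to $[0,1]$. Thus $\Omega$ is admissible and disjoint from $\mathcal P(A)$.

In the coordinate $z=\log\lambda$, the domain $\Omega\setminus[0,1]$ is the strip $|\operatorname{Im}z|<\pi$ with the rectangle $T=[\log\alpha,\log\beta]\times[-\vartheta,\vartheta]$ removed. Put $\delta=\pi-\vartheta$ and use $u=\min\{1,\operatorname{dist}(z,T)/\delta\}$ in (3). This gives
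$$
\frac{2\pi}{L(\Omega)}\le\frac{(2\log(\beta/\alpha)+4\vartheta)\delta+\pi\delta^2}{\delta^2}\le2M .
$$
Hence $a\le2mL(\Omega)$ and $\ell(\Omega)\le\pi M/2$. Since $4\pi e<35$, the claim follows from Proposition 2.1. $\square$

For $c>0$ we have $\log(cA)=\log(A)+(\log c)I$. After such a scaling, we can always take $\beta/\alpha=\|A\|_2\|A^{-1}\|_2$.

### 2.3 Optimality of the rate

The following lower bound allows complex abscissas and weights, chosen with full knowledge of $A$.

**Proposition 2.4.** Let $\Lambda\ge2$ and $m\ge1$. There is a real normal matrix $A$, with no real eigenvalue and with $\Lambda(A)\le\Lambda$, such that
$$
\|\log(A)-r(A)\|_2\ge\tfrac12e^{-2\pi m/\Lambda}
$$
for every rational function $r$ of degree at most $m$ for which $r(A)$ is defined. The size of $A$ depends on $\Lambda$ and $m$.

**Proof.** Put $d=1/\Lambda\le1/2$, and let $\Gamma$ be the boundary of the strip $|\operatorname{Im}p|<d$. Define
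$$
f(p)=\log(1-1/p)=\int_0^1\frac{dt}{t-p}.
$$
Suppose that $R$ is rational of degree at most $m$ and that $|f-R|\le\eta$ on $\Gamma$. Then $R$ has no pole on $\Gamma$ or at infinity. Let $b$ be the product of the factors
$$
b_c(p)=\frac{\sinh(\pi(p-c)/(4d))}{\cosh(\pi(p-\bar c)/(4d))}
$$
over the poles $c$ of $R$ in the strip, counted with multiplicity.

The function $-\log|b_c|$ is the Green function of the strip with pole $c$. Its integral over $\mathbb R$ is $\pi(d-|\operatorname{Im}c|)$, the Green potential of Lebesgue measure on $\mathbb R$. Jensen's inequality gives
$$
\int_0^1|b|^2dt\ge\exp\Bigl(2\int_{\mathbb R}\log|b|\,dt\Bigr)\ge e^{-2\pi md}.
$$

Put
$$
h(p)=\frac{b(p)\,\overline{b(\bar p)}}{1+(p-1/2)^2}.
$$
Both $h$ and $Rh$ are holomorphic in the closed strip and are $O(|p|^{-2})$ there. On $\Gamma$ we have $|h(p)|\le1/(1-d^2+(\operatorname{Re}p-1/2)^2)$. By Cauchy's theorem and Cauchy's formula,
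$$
\frac45e^{-2\pi md}\le\int_0^1h\,dt=\Bigl|\frac1{2\pi i}\oint_\Gamma(f-R)h\,dp\Bigr|\le\frac{\eta}{\sqrt{1-d^2}}\le\frac{2\eta}{\sqrt3}.
$$
Thus $\eta>\eta_0:=\frac12e^{-2\pi md}$.

We now pass to a finite set. Take increasing finite sets $Z_k\subset\Gamma$, closed under conjugation, whose union is dense. Suppose that for each $k$ some $P_k/Q_k$ of degree at most $m$ has error below $\eta_0$ on $Z_k$. Normalize the joint coefficient vector of $(P_k,Q_k)$ and pass to a convergent subsequence. The limit $(P,Q)\neq(0,0)$ satisfies $|fQ-P|\le\eta_0|Q|$ on $\Gamma$. Then $Q\not\equiv0$, and $R=P/Q$ contradicts the bound just proved.

Hence, on some $Z_k$, every rational function of degree at most $m$ has error at least $\eta_0$. Let $A$ be a real normal matrix with eigenvalues $1-1/p$, $p\in Z_k$. The eigenvalues of $G(t)$ are $1/(t-p)$, so $\|G(t)\|_2\le\Lambda$. Taking $R(p)=r(1-1/p)$ proves the claim. $\square$

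Since $\|\log(A)\|_2\le\Lambda(A)$, Proposition 2.4 gives
$$
m^*(\Lambda,\epsilon)\ge\frac\Lambda{2\pi}\log\frac1{2\Lambda\epsilon}\qquad(\Lambda\ge2).
$$
Together with (12), this proves (2).

### 2.4 Algorithm

The rule of Proposition 2.2 requires a conformal map and a minimization in $m$ variables. The following composite GL rule needs neither. Its local error estimate is the majorization argument of Kenney and Laub [11].

**Algorithm 1.** Computation of $\log(A)$ with a guaranteed relative error.

*Input:* $A$ and a tolerance $\epsilon\in(0,1)$. *Output:* $X\approx\log(A)$.

1. Set $s_0=0$.
2. For $k=0,1,\dots$, set $h_k=\min\{1-s_k,\ 1/(2\|G(s_k)\|)\}$ and $s_{k+1}=s_k+h_k$. Stop at the first index $N$ with $s_N=1$.
3. Set $\sigma=\sum_{k<N}h_k\|G(s_k)\|$ and $\theta=\log(1+\|A-I\|)$.
4. Let $q$ be the least positive integer with $6\sigma(3+2\sqrt2)^{-2q}\le\epsilon\theta$.
5. Apply the $q$-point GL rule to $G$ on each $[s_k,s_{k+1}]$, and let $X$ be the sum.

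**Proposition 2.5.** Let $\|\cdot\|$ be any consistent norm, and let $\Lambda=\int_0^1\|G(t)\|\,dt$. Algorithm 1 returns $X$ with $\|\log(A)-X\|\le\epsilon\|\log(A)\|$. It evaluates $G$ at $N(q+1)$ points, where
$$
N\le\lceil2.47\Lambda\rceil,\qquad q\le\Bigl\lceil0.284\log\frac{19(\Lambda+1)}\epsilon\Bigr\rceil .
$$

**Proof.** Put $Y_k=h_kG(s_k)$, so that $\|Y_k\|\le1/2$. The identity $G(s)-G(t)=(t-s)G(s)G(t)$ gives
$$
\|G(t)\|\ge\frac{\|G(s)\|}{1+(t-s)\|G(s)\|}\qquad(t\ge s).
$$
Therefore
$$
\int_{s_k}^{s_{k+1}}\|G\|\,dt\ge\log(1+\|Y_k\|)\ge2\log(3/2)\,\|Y_k\| .
$$
We have $\|Y_k\|=1/2$ except possibly in the last step. It follows that Step 2 terminates with $N\le\lceil2.47\Lambda\rceil$, and that $\sigma\le1.24\Lambda$. Lemma 2.4 now gives $6\sigma/\theta\le19(\Lambda+1)$, which proves the bound on $q$.

Let $\mathcal E$ be the integral over $[0,1]$ minus the $q$-point GL rule. The Gauss remainder formula gives $\mathcal E(x^j)\ge0$ for all $j\ge0$. Since $h_kG(s_k+h_kx)=\sum_{j\ge0}(-x)^jY_k^{j+1}$, the error on the $k$th subinterval is at most
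$$
\sum_{j\ge0}\mathcal E(x^j)\|Y_k\|^{j+1}\le2\|Y_k\|\,\mathcal E\Bigl(\frac1{2-x}\Bigr).
$$
Let $P(x)=T_q(2x-1)/T_q(3)$, where $T_q$ is the Chebyshev polynomial. Then $(1-P^2)/(2-x)$ is a polynomial of degree $2q-1$. By exactness and positivity of the GL rule,
$$
\mathcal E\Bigl(\frac1{2-x}\Bigr)=\mathcal E\Bigl(\frac{P^2}{2-x}\Bigr)\le\frac{\log2}{T_q(3)^2}\le3(3+2\sqrt2)^{-2q}.
$$
The total error is thus at most $6\sigma(3+2\sqrt2)^{-2q}\le\epsilon\theta\le\epsilon\|\log(A)\|$. $\square$

In the regime of (2), this bound on the number of evaluations is about $0.70\,\Lambda\log(1/\epsilon)$. For the 2-norm, that is about 4.4 times the optimum.

## 3 Hermitian positive definite matrices

After scaling, an HPD matrix with condition number $\kappa>1$ has its spectrum in $J=[\alpha,\beta]=[\kappa^{-1/2},\kappa^{1/2}]$. Over all such matrices, the smallest worst-case 2-norm error of a real rational function of degree at most $m$ is
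$$
E_m:=\min_r\max_{x\in J}|\log x-r(x)| .
$$
Put $D=\mathbb C\setminus(-\infty,0]$. Let $L$ be the modulus of $D\setminus J$, and set $\rho=e^{-L}$. The map $z\mapsto\sqrt z$ and [5, Eq. (3.2)] give
$$
L=\frac{\pi^2}{2\mu_{\rm G}(\kappa^{-1/2})}\ge\frac{\pi^2}{\log(16\kappa)},
$$
where $\mu_{\rm G}$ is the Grötzsch ring function.

For a fixed interval, the rate $\rho^{2m}$ is due to Gonchar [8], and sharp asymptotic constants for problems of this type are the subject of [3]. Our aim is an inequality that is uniform in $\kappa$. We begin with the structure of the best approximation, using Gonchar's orthogonality argument (see [4, Eq. (2.3)]).

**Lemma 3.1.** Let $m\ge1$, let $r$ attain $E=E_m$, and put $f=\log-r$.

(i) The function $r$ is an $m$-point rule, and $\operatorname{Im}f<\pi$ in the upper half-plane.

(ii) We have $f'>0$ on $(0,\alpha]\cup[\beta,\infty)$, $f(\alpha)=-E$, and $f(\beta)=E$.

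(iii) For $-E<c<E$, the function $f-c$ has exactly $2m+1$ zeros in $D$. They are simple and lie in $J$.

**Proof.** Write $r=p/q$ in lowest terms, and let $k\le m$ be its degree. By the equioscillation theorem, $r$ is unique and $f$ has at least $m+k+2$ alternation points. We have $f'=W/(zq^2)$, where
$$
W=q^2-z(p'q-pq')\not\equiv0,\qquad\deg W\le2k .
$$
At least $m+k$ alternation points are interior to $J$, and these are zeros of $W$. Hence $k=m$, the polynomial $W$ has $2m$ simple zeros inside $J$, and $\alpha,\beta$ are alternation points. Consequently $f-c$ has exactly $2m+1$ zeros in $J$, all simple. Let $\omega$ be the monic polynomial with these zeros.

For a polynomial $v$ of degree at most $m$, Cauchy's formula in $D$ gives
$$
\frac{v(z)q(z)(f(z)-c)}{\omega(z)}=\int_{-\infty}^0\frac{v(s)q(s)}{\omega(s)}\frac{ds}{s-z}. \tag{13}
$$
If $\deg v<m$, multiplying by $z$ and letting $z\to+\infty$ shows that $\int_{-\infty}^0vq/\omega\,ds=0$. Since $\omega$ has constant sign on $(-\infty,0]$, the polynomial $q$ has $m$ simple negative zeros $s_j$. For $v=q$, the right side of (13) has no zero in $D$. This proves (iii).

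The polynomial $W$ has even degree, has no zero outside the interior of $J$, and satisfies $W(0)=q(0)^2>0$. Hence $W>0$ on the rest of $\mathbb R$, which gives (ii).

Finally, $W(s_j)=s_jp(s_j)q'(s_j)>0$, so the residue of $r$ at $s_j$ is a negative number $-c_j$. Uniqueness gives $r(1/z)=-r(z)$, and hence $r(1)=0$. Therefore
$$
r(z)=\sum_{j=1}^mw_j\frac{z-1}{t_j(z-1)+1},\qquad t_j=\frac1{1-s_j},\quad w_j=c_jt_j^2 .
$$
In particular, $\operatorname{Im}r>0$ in the upper half-plane. This proves (i). $\square$

**Proposition 3.1.** Let $\kappa>1$, $m\ge1$ and $N=2m+1$. The error $E_m$ is attained by an $m$-point rule, and
$$
E_m\ge2^{-1/N}\,4\pi\rho^N .
$$
If $4\rho^N<1$, then also
$$
E_m\le\frac{4\pi\rho^N}{\sqrt{1-16\rho^{2N}}}.
$$

**Proof.** We use the notation of Lemma 3.1 and standard properties of Green potentials [18, Ch. II]. The half-plane $H=\{\operatorname{Im}w<\pi\}$ has the Green function
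$$
g_H(w,c)=\log\Bigl|\frac{w-c-2\pi i}{w-c}\Bigr|\qquad(c\in\mathbb R).
$$
Let $\nu$ be the Green equilibrium probability measure of $[-E,E]$ in $H$; it has no atoms. Its potential $V$ is continuous, equals a constant $\gamma$ on $[-E,E]$, and vanishes on $\partial H\cup\{\infty\}$.

For $w\in[-E,E]$, the mean of $\log|w-c|$ with respect to the arcsine measure of $[-E,E]$ is $\log(E/2)$. For $w,c\in[-E,E]$, we also have $2\pi\le|w-c-2\pi i|\le2\sqrt{\pi^2+E^2}$. Integrating $V$ against the arcsine measure gives
$$
\log\frac{4\pi}E\le\gamma\le\log\frac{4\sqrt{\pi^2+E^2}}E . \tag{14}
$$
Both assertions follow from (14) once we show that
$$
NL\le\gamma\le NL+\frac{\log2}N . \tag{15}
$$

Define $h=V\circ f$ for $z\in D$ with $\operatorname{Im}z\ge0$, and extend it by $h(\bar z)=h(z)$. Then $h$ is continuous and equals $\gamma$ on $J$. It tends to 0 on $\partial D\cup\{\infty\}$, because from above either $\operatorname{Im}f\to\pi$ or $f\to\infty$. For real $w$, put
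$$
\psi(w)=\int\arctan\frac{w-c}{2\pi}\,d\nu(c).
$$

We compute the distributional Laplacian of $h$ in $D$. By Lemma 3.1(iii), the term $\int\log|f-c|\,d\nu$ has Laplacian $2\pi\sigma$, where $\sigma$ is a positive measure of mass $N$ on $J$. The term $\int\log|f-c-2\pi i|\,d\nu$ is harmonic in the upper half-plane. Its upward normal derivative on $(0,\infty)$ is $-(\psi\circ f)'$. After reflection we obtain
$$
-\Delta h=2\pi\sigma+2(\psi\circ f)'(x)\,dx ,
$$
where the last term is a finite signed measure on $(0,\infty)$. Since $h$ vanishes on the boundary, it is the Green potential in $D$ of $\sigma+\pi^{-1}(\psi\circ f)'dx$.

Let $u$ be the Green equilibrium potential of $J$ in $D$, so that $u=L$ on $J$. Integrating $h$ against the corresponding probability measure gives
$$
\gamma=NL+\frac1\pi\int_0^\infty u\,(\psi\circ f)'\,dx . \tag{16}
$$
The part of the integral over $J$ is $L(\psi(E)-\psi(-E))\ge0$. Outside $J$, the integrand is nonnegative by Lemma 3.1(ii). This proves $\gamma\ge NL$.

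The same sign condition shows that $h$ is superharmonic in $D\setminus J$. Hence $h\ge(\gamma/L)u\ge Nu$. Both $h$ and $u$ are constant on $J$, so
$$
\int_0^\infty u\,(\psi\circ f)'\,dx\le\frac1N\int_0^\infty h\,(\psi\circ f)'\,dx=\frac1N\int_{\mathbb R}V\psi'\,dw .
$$
For real $c,c'$, Poisson's formula in the lower half-plane gives
$$
\int_{\mathbb R}g_H(w,c)\frac{2\pi\,dw}{(w-c')^2+4\pi^2}=\pi\log\Bigl|\frac{c'-c-4\pi i}{c'-c-2\pi i}\Bigr|\le\pi\log2 .
$$
Averaging over $c$ and $c'$ with respect to $\nu$ yields $\int V\psi'\,dw\le\pi\log2$. With (16), this proves (15). $\square$

Thus $E_m/(4\pi\rho^{2m+1})\to1$ whenever $m\to\infty$ and $\rho^{2m+1}\to0$, however $\kappa$ varies. For example, the bounds give $E_{24}<10^{-10}<E_{23}$ when $\kappa=10^7$.

For comparison, [4, Cor. 2.4] bounds the pointwise relative error by $8\rho^{2m}/(1-2\rho^{2m})^2$, provided that $2\rho^{2m}<1$. This gives a 2-norm error bound with leading term $4\rho^{2m}\log\kappa$. The leading term in Proposition 3.1 is smaller by the factor $\log\kappa/(\pi\rho)$, and it cannot be reduced further.

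## 4 Conclusion

We obtained a total error bound for quadrature of the matrix logarithm that requires only the existence of the principal logarithm. In the regime of (2), the worst-case number of abscissas is asymptotic to $\Lambda\log(1/\epsilon)/(2\pi)$, and an elementary composite rule comes within a factor of about 4.4. For HPD matrices, we also determined the leading constant of the best error, uniformly in the condition number.

Three questions remain open. One is to close the gap between the prefactors in Propositions 2.2 and 2.4. Another is to compute the rule of Proposition 2.2 cheaply. The last is the behaviour of these rules in floating-point arithmetic, which we have neither analysed nor tested.
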